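\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\Esq}{E_{\operatorname{sq}}}

\begin{document}

\title{\textbf{The rate-loss exponent of quantum repeaters\\ with high coupling loss}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Quantum repeaters wait for classical messages, and their quantum signals are
attenuated while they wait. This paper determines the resulting tradeoff
between rate and distance when coupling loss is high. Consider untrusted relays
whose classical messages travel at speed $c$, and whose quantum signals travel
or rest in media with maximum speeds $v_m\le c$ and loss rates $\gamma_m>0$ per
unit time. Suppose that each transmission, and each period of storage at a
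relay, is scheduled in advance and has an additional coupling efficiency
$\eta_0<1/4$. We prove that the secret-key and entanglement generation
capacities over a distance $L$, per mode emitted or received by the end users,
are equal up to constant factors to $e^{-\kappa L}$, where
$\kappa=\min_m\gamma_m/(c+v_m)$. The number of relays, their bandwidth, their
quantum operations, and the amount of feedback are unrestricted. In particular,
the $\eta^{2/5}$ scaling recently found for a fiber of transmissivity $\eta$
with $v=2c/3$ is optimal in this model. A distance-independent rate is possible
for $\eta_0>1/2$ and impossible for $\eta_0<1/2$. For memories read on demand
and $\eta_0<1/4$, we determine the exponent within a factor of two, and within
a factor $1+O(\eta_0)$. The upper bounds follow from a new inequality for the
squashed entanglement generated by a network of extendible channels.
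\end{abstract}

\section{Introduction}

A basic fact about optical quantum communication is that no amount of public
discussion can make up for loss. Takeoka, Guha, and Wilde proved this by
extending the squashed entanglement of Christandl and Winter \cite{CW04},
\[
\Esq(A;B)_\rho\equiv\tfrac12\inf\{I(A;B|E):\operatorname{Tr}_E\rho_{ABE}=\rho_{AB}\},
\]
from states to channels \cite{TGW14}. The squashed entanglement
$\Esq(\mathcal N)$ of a channel is the largest value that one use of it can
create. It bounds the two-way assisted secret-key capacity, and for the
pure-loss channel of transmissivity $\eta$ it satisfies
\begin{equation}
\Esq(\mathcal N_\eta)\le C(\eta)\equiv\log\frac{1+\eta}{1-\eta}.\label{eq:tgw}
\end{equation}
(Logarithms are binary.) The capacity was later shown to be $-\log(1-\eta)$
\cite{PLOB17}. A fiber of length $L$ has $\eta=e^{-aL}$, so the rate of direct
transmission decays with exponent $a$.

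Repeaters \cite{BDCZ98} are meant to reduce this exponent, and one would like
to know how far given hardware can reduce it. The general upper bounds for
networks come from cutting the network in two and applying a point-to-point
bound across the cut \cite{AML16,P19}. They allow the relays perfect memories.
Laurenza \textit{et al}.\ added loss inside the relays \cite{LWEP22}. Their
bound tends to a positive constant as relays are added, and they account for
storage times separately for particular classes of protocols. Memory decay has
also been analyzed for specific nested repeaters \cite{RPL09}. Other
limitations require Gaussian relays \cite{AS26} or a restricted number of
parallel channel uses \cite{MPS26}.

On the side of protocols, one relay suffices for the scaling $\sqrt\eta$
\cite{ATM15,LYDS18}. Winnel \textit{et al}.\ recently showed that one can do
better without good memories, because classical messages can outrun photons in
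fiber \cite{WJP+26}. Their nested protocols approach $\eta^{2/5}$ when the
ratio of the speeds is $2/3$. The exponent therefore depends on the timing of
classical messages, which a cut through the network ignores.

This paper gives an upper bound that accounts for timing and matches such
protocols. In place of one cut in space, we use two families of cuts in
spacetime, along the fronts $ct\pm x=\text{const}$ of classical signals. A
quantum signal of speed $v$ crosses either family at a rate proportional to at
most $c+v$, while it is attenuated at some rate $\gamma$. We show that a single
squashing channel can charge the same attenuation to both families, and this
leads to the exponent $\gamma/(c+v)$.

\section{Summary of results}

The contributions are as follows.

\begin{enumerate}
\item Theorem~\ref{thm:network} bounds the squashed entanglement generated by
an adaptive protocol over a network of sufficiently extendible channels. The
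bound is the total squashed entanglement of the channels at the two end users,
multiplied by a factor that decays exponentially with their separation. It does
not depend on the size of the rest of the network.

\item Theorem~\ref{thm:main} applies this to optical networks with untrusted
relays, a fixed schedule, and coupling efficiency $\eta_0<1/4$. The entanglement
generation capacity $Q(L)$ and the secret-key capacity $P(L)$, per mode at the
end users, satisfy
\[
\tfrac14\eta_0^3\,e^{-\kappa L}\le Q(L)\le P(L)\le 4C(2\sqrt{\eta_0})\,e^{-\kappa L},
\qquad \kappa\equiv\min_m\frac{\gamma_m}{c+v_m}.
\]
The upper bound is the main result. For fiber alone it gives the scaling
$\eta^{v/(c+v)}$. A stationary memory of lifetime $T$ improves the exponent
exactly when $1/(cT)<av/(c+v)$, and the exponent is then $1/(cT)$.

\item Theorem~\ref{thm:threshold} shows that $\eta_0=1/2$ is the threshold for
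a distance-independent rate in the same model. We do not determine the exponent
for $1/4\le\eta_0\le1/2$.

\item Corollaries~\ref{cor:long} and \ref{cor:demand} relax two assumptions at
some cost in the exponent. The first allows perfect couplings if every
transmission or storage is sufficiently lossy. The second allows memories whose
read-out time is chosen adaptively.
\end{enumerate}

\section{Network protocols and their squashed entanglement}

We first define protocols without reference to geometry.

\begin{definition}\label{def:protocol}
A network protocol consists of a finite sequence of events, each belonging to
Alice, to Bob, or to a relay, and a finite set of wires.
\begin{itemize}
\item A wire $e$ is a fixed channel $\mathcal N_e$ from one event, its tail, to
a later event, its head.
\item Each event applies a quantum instrument to the systems arriving there,
producing the departing systems and a classical outcome. The instrument may
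depend on the outcomes of a specified set of earlier events.
\item A noiseless memory joins consecutive events of Alice, and likewise for Bob.
\item Each system that Alice or Bob exchanges with a wire passes through a fixed
channel, called a port, which is regarded as part of the event. The cost $s(z)$
of an event $z$ of Alice or Bob is the sum of the squashed entanglements of its
ports, and $S\equiv\sum_z s(z)$.
\end{itemize}
Eve receives the record $X$ of all outcomes, the environments of all wires and
ports, and everything that the relays discard.
\end{definition}

The protocol generates an $(M,\varepsilon)$ key if the final memories $A$ and
$B$ contain $M$-valued registers $K_A$ and $K_B$ with the following property.
Once they are measured, their joint state with Eve is within normalized trace
distance $\varepsilon$ of one in which they are equal, uniform, and independent
of Eve.

\begin{remark}
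We take all registers to be finite-dimensional and all outcome sets to be
finite. For bosonic modes this means an arbitrary photon-number cutoff, which
pure loss preserves. Our optical bounds do not depend on the cutoffs, so they
also hold for any protocol whose final state is a trace-norm limit of such
protocols on the same network.
\end{remark}

We dilate each instrument so that every outcome has one Kraus operator. Alice
and Bob keep their dilating systems, and the relays discard theirs. We then
divide Eve's quantum systems into two parts $E$ and $F$. Every state below is
thus pure on $ABEF$ for each value of $X$. For such a state, let
\begin{equation}
\Phi\equiv\tfrac12I(A;B|EX)=\tfrac12\left[H(B|EX)+H(B|FX)\right],\label{eq:phi}
\end{equation}
where the equality is duality of conditional entropy. This quantity is
nonnegative, symmetric in $A$ and $B$, and at least $\Esq(A;B)$. The next lemma
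restates the monotonicity of \cite{CW04} and the subadditivity of \cite{TGW14}
for a squashing that is chosen in advance.

\begin{lemma}\label{lem:basic}
(a) $\Phi$ does not increase if Alice or Bob moves a subsystem to $E$ or to
$F$. Nor does it increase if one of them applies an $X$-dependent instrument,
with one Kraus operator per outcome, and appends the outcome to $X$.

(b) For every channel $\mathcal N_{A'\to B'}$ and $\delta>0$, there is an
isometric extension $U_{A'\to B'E'F'}$ with the following property. For every
state, sending a subsystem from either party to the other through $U$, with $E'$
joining $E$ and $F'$ joining $F$, increases $\Phi$ by at most
$\Esq(\mathcal N)+\delta$.
\end{lemma}

\begin{proof}
For a channel $A\to A_1Y$, data processing and the chain rule give
\[
I(A;B|EX)\ge I(A_1Y;B|EX)\ge\max\{I(A_1;B|EX),\,I(A_1;B|EXY)\}.
\]
This proves (a). For (b), let
$f(\rho,U)\equiv\frac12[H(B'|E')+H(B'|F')]$, evaluated on input $\rho$. By
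Lemma~4 and Corollary~6 of \cite{TGW14}, $\Esq(\mathcal N)=\max_\rho\inf_Uf$,
and $f$ is concave in $\rho$. It is also continuous in $\rho$. Given $U_0$ and
$U_1$, the isometry
$\sqrt p\,U_0\otimes|00\rangle+\sqrt{1-p}\,U_1\otimes|11\rangle$, with one flag
in $E'$ and the other in $F'$, has value $pf(\rho,U_0)+(1-p)f(\rho,U_1)$ for all
$\rho$. Fan's minimax theorem \cite{F53} therefore lets us exchange the maximum
and the infimum. Choose $U$ with $\max_\rho f\le\Esq(\mathcal N)+\delta$. Strong
subadditivity gives
\[
H(BB'|EE'X)+H(BB'|FF'X)\le H(B|EX)+H(B|FX)+H(B'|E')+H(B'|F'),
\]
which is the claim for transmission to Bob. The other direction is symmetric.
\end{proof}

We fix one such isometry for each port. There are finitely many ports and
$\delta$ is arbitrary, so we omit $\delta$ from now on.

\begin{lemma}\label{lem:key}
If a protocol generates an $(M,\varepsilon)$ key, then its final state satisfies
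$(1-4\varepsilon)\log M\le\Phi+4$ for every division of Eve's systems.
\end{lemma}

\begin{proof}
Measuring $K_A$ does not affect the right side of (\ref{eq:phi}). Hence
\begin{align*}
2\Phi&=H(B|EXK_A)+H(B|FXK_A)+I(K_A;B|EX)+I(K_A;B|FX)\\
&\ge I(K_A;B|EX)+I(K_A;B|FX)\\
&\ge2\left[H(K_A|EFX)-H(K_A|K_B)\right].
\end{align*}
The first inequality is weak monotonicity, applied for each value of $XK_A$, and
the second is data processing. For an ideal key, the last two entropies are
$\log M$ and $0$. Each is within $2\varepsilon\log M+2$ of its ideal value, by
continuity of conditional entropy \cite{W16}.
\end{proof}

\section{Upper bound for networks of extendible channels}

A channel is $k$-extendible if there is an isometry from its input to systems
$Y_0\cdots Y_{k-1}G$ whose marginal on each $Y_p$ is that channel. We call the
$Y_p$ \emph{slots}. Every channel is $1$-extendible. A pure-loss channel of
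transmissivity at most $1/k$, on any number of modes, is $k$-extendible by means
of a beamsplitter with $k$ equal outputs.

\begin{definition}
A labeling assigns integers $i(z)$ and $j(z)$ to each event $z$. It is
admissible if both labels are nondecreasing along wires, along the memories of
Alice and Bob, and from each event to the events that use its outcome, and if
every wire $e$ is $k_e$-extendible, where
\begin{equation}
k_e\equiv2^{\Delta i}+2^{\Delta j}-1.\label{eq:ke}
\end{equation}
Here $\Delta i$ and $\Delta j$ are the increments of the labels from the tail of
$e$ to its head.
\end{definition}

\begin{theorem}\label{thm:network}
Let $D\ge0$ be an integer. Suppose that a network protocol has an admissible
labeling with $j-i\ge D$ at every event of Alice and $i-j\ge D$ at every event
of Bob. Then its final state satisfies
\[
\Esq(A;B)\le2^{1-D}S.
\]
If it generates an $(M,\varepsilon)$ key, then
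$(1-4\varepsilon)\log M\le2^{1-D}S+4$.
\end{theorem}

The construction and the lemma that follow apply to any admissible labeling. The
hypothesis involving $D$ enters only in Section~\ref{sec:finish}.

\subsection{A random squashing channel}

Let $\alpha_r$ and $\beta_r$, for $r\in\mathbb Z$, be independent uniform bits.
Only finitely many of them matter. For a wire $e$ from labels $(i,j)$ to labels
$(i',j')$, define
\begin{equation}
p_e\equiv\sum_{r=i+1}^{i'}2^{i'-r}\alpha_r+\sum_{r=j+1}^{j'}2^{j'-r}\beta_r
\ \in\{0,\ldots,k_e-1\}.\label{eq:slot}
\end{equation}
We implement the wire by its extending isometry and deliver slot $p_e$ to the
head. The lower slots go to $E$, while the higher slots and $G$ go to $F$.
Systems discarded by relays go to $F$. For every value of the bits, this is a
dilation of the given protocol. The bits are used only in the analysis, and no
instrument depends on them.

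Conditioning on the slots that precede a random one is the idea behind the
monogamy of squashed entanglement \cite{KW04} and the resulting bound for
extendible states \cite{BCY11}. The new feature is that (\ref{eq:slot})
\emph{adds} two binary expansions. When either is held fixed, the other still
performs a binary search in an interval of slots. Giving the two expansions
separate digits would require $2^{\Delta i+\Delta j}$ slots, and would yield the
exponent $\gamma/(2c)$ in place of $\gamma/(c+v)$.

Let $R(I,J)$ be the set of events with $i<I$ and $j<J$. It contains everything
on which its events depend, so they can be executed on their own. Define the
truncated state $\omega_{I,J}$ by executing them, with $A$ and $B$ the current
memories. For each wire that leaves $R(I,J)$, the slots below $p_e$ go to $E$
and all its other outputs go to $F$. Set
\[
V(I,J)\equiv\max_{\alpha_{\ge I},\,\beta_{\ge J}}\
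\mathbb E_{\alpha_{<I},\,\beta_{<J}}\ \Phi(\omega_{I,J}).
\]
Then $V(I,J)=0$ when $R(I,J)$ is empty. For large $I$ and $J$, it is the average
of $\Phi$ for the final state.

\subsection{A recursion for truncated protocols}

\begin{lemma}\label{lem:sweep}
Let $\mathcal Z$ be either the set of Alice's events or the set of Bob's events.
Then
\begin{equation}
V(I,J)\le\max_{r<J}V(I,r)+\sum_{z\in\mathcal Z\cap R(I,J)}2^{-(J-1-j(z))}s(z).
\label{eq:sweep}
\end{equation}
The same statement holds with the roles of the two labels exchanged.
\end{lemma}

\begin{proof}
By symmetry, it suffices to prove (\ref{eq:sweep}) when $\mathcal Z$ consists of
Bob's events. We let Alice simulate the relays, one value of $j$ at a time. Fix
the bits $\alpha_{\ge I}$, and let $\sigma_r$ be the total cost of Bob's events
with $i<I$ and $j=r$.

Call a wire \emph{live at $r$} if its tail lies in $R(I,r)$ and its head has
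label $j'\ge r$. Its \emph{window} $W_e(r)$ is the set of values taken by $p_e$
as the bits $\beta_{\ge r}$ vary and the others stay fixed. By (\ref{eq:slot}),
this is an interval of $2^{j'-r+1}$ slots. The bit $\beta_r$ selects its lower
or upper half. Let $\Omega_r$ be the same state as $\omega_{I,r}$, except that
for each live wire Alice holds the whole window, with the lower slots in $E$ and
the higher slots in $F$. This state does not depend on $\beta_{\ge r}$. Let
$u_r$ be the average of $\Phi(\Omega_r)$ over $\alpha_{<I}$ and $\beta_{<r}$.

In $\Omega_r$, write Alice's systems as $AZ_0Z_1$. Here $A$ is her memory, $Z_0$
collects the lower halves of all the windows, and $Z_1$ collects the upper
halves. Let $\Omega_r^0$ be the result of moving $Z_1$ to $F$, and let
$\Omega_r^1$ be the result of moving $Z_0$ to $E$. We claim that
\begin{equation}
\Phi(\Omega_{r+1})\le\Phi(\Omega_r^{\beta_r})+\sigma_r.\label{eq:layer}
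\end{equation}
Consider a wire that is live at $r$. If $j'>r$, then in $\Omega_r^{\beta_r}$
Alice already holds exactly $W_e(r+1)$. If $j'=r$, she holds the single slot
$p_e$, which she moves to $F$ if the head has label $i'\ge I$. The parties now
execute the events with $i<I$ and $j=r$ in their given order. Alice performs her
own events and those of the relays. For an event of Bob, she sends him the
arriving slots through his ports, he applies his instrument, and he returns the
departing systems to her through his ports. Alice applies the extending isometry
of each new wire. She keeps slot $p_e$ if the head is among the events being
executed, keeps $W_e(r+1)$ if the wire is live at $r+1$, and otherwise keeps
nothing. She moves the other outputs to $E$ or $F$ as prescribed. The result is
$\Omega_{r+1}$. By Lemma~\ref{lem:basic}, only Bob's ports can increase $\Phi$,
and (\ref{eq:layer}) follows.

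With all mutual informations evaluated on $\Omega_r$, we now have
\begin{align*}
u_{r+1}&\le\sigma_r+\tfrac12\,\mathbb E\left[\Phi(\Omega_r^0)+\Phi(\Omega_r^1)\right]\\
&=\sigma_r+\tfrac14\,\mathbb E\left[I(AZ_0;B|EX)+I(AZ_1;B|EZ_0X)\right]\\
&=\sigma_r+\tfrac14\,\mathbb E\left[I(AZ_0Z_1;B|EX)+I(A;B|EZ_0X)\right]\\
&\le\sigma_r+\tfrac12u_r+\tfrac12V(I,r).
\end{align*}
The first inequality is the average of (\ref{eq:layer}). The first equality is
the definition of $\Phi$. The second uses the chain rule to move $I(Z_0;B|EX)$
from one term to the other. The last inequality holds because
$\frac12I(A;B|EZ_0X)$ equals $\Phi(\omega_{I,r})$ when $\beta_r=1$ and all later
$\beta$ bits are zero. This is one of the choices in the maximum that defines
$V(I,r)$.

Put $\mu\equiv\max_{r<J}V(I,r)\ge0$. For $r<J$ we have shown that
$u_{r+1}-\mu\le\sigma_r+\frac12(u_r-\mu)$. Since $u_r=0$ for sufficiently
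negative $r$, iteration gives
\[
u_J\le\mu+\sum_{r<J}2^{-(J-1-r)}\sigma_r.
\]
Finally, for any values of $\beta_{\ge J}$, Alice obtains $\omega_{I,J}$ from
$\Omega_J$ by moving each slot that she holds to $E$ or $F$. The average of
$\Phi(\omega_{I,J})$ is thus at most $u_J$. The bits $\alpha_{\ge I}$ were
arbitrary, so the lemma follows.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:network}}\label{sec:finish}

Define
\[
\theta_A(I)\equiv\sum_{\substack{z\text{ of Alice}\\ i(z)\le I-1-D}}2^{-(I-1-i(z))}s(z),
\qquad
\theta_B(J)\equiv\sum_{\substack{z\text{ of Bob}\\ j(z)\le J-1-D}}2^{-(J-1-j(z))}s(z).
\]
If $J\ge I$, then every event $z$ of Bob in $R(I,J)$ has
$j(z)\le i(z)-D\le J-1-D$. If $I\ge J$, the corresponding statement holds for
Alice. Lemma~\ref{lem:sweep} therefore gives
\begin{align*}
V(I,J)&\le\max_{r<J}V(I,r)+\theta_B(J)&&\text{if }J\ge I,\\
V(I,J)&\le\max_{r<I}V(r,J)+\theta_A(I)&&\text{if }I\ge J.
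\end{align*}
One of these always applies, and $V$ vanishes when $I+J$ is sufficiently
negative. Induction on $I+J$ yields
\[
V(I,J)\le\sum_{r\le I}\theta_A(r)+\sum_{r\le J}\theta_B(r)
\le S\sum_{d\ge D}2^{-d}=2^{1-D}S.
\]
Taking $I$ and $J$ large, we see that the final state has $\Phi\le2^{1-D}S$ for
some value of the bits. The two claims follow from $\Esq(A;B)\le\Phi$ and
Lemma~\ref{lem:key}. \qed

\section{Application to optical networks}

\subsection{The rate-loss exponent}

We now give each event a time $t$ and a position. Let $x$ be the coordinate
along the line from Alice, at $x=-L/2$, to Bob, at $x=L/2$. Relays may be
anywhere in space. Each event is instantaneous and noiseless, and it may use the
outcome of any earlier event from which a signal of speed $c$ can reach it.

There are finitely many media. Medium $m$ has a loss rate $\gamma_m>0$ and a
maximum speed $v_m\in[0,c]$, and at least one $v_m$ is positive. A fiber has
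$\gamma=av$, and a stationary memory of lifetime $T$ has $\gamma=1/T$ and $v=0$.
A wire carries any number of bosonic modes. If it spends time $\tau_m\ge0$ in
medium $m$, it is a pure-loss channel of transmissivity
\[
\eta_e=\eta_0\exp\Big(-\sum_m\gamma_m\tau_m\Big),
\]
where $\eta_0\in(0,1]$ is the coupling efficiency. Storage at a relay is also a
wire. As in Definition~\ref{def:protocol}, the events and wires are fixed in
advance, but what is placed in each wire may depend on the available outcomes.
With $\kappa\equiv\min_m\gamma_m/(c+v_m)$, a wire of duration $\Delta t$ and
displacement $\Delta x$ satisfies
\begin{equation}
\eta_e\le\eta_0\,e^{-\kappa(c\Delta t+|\Delta x|)}.\label{eq:wire}
\end{equation}

Let $n$ be the number of modes that Alice and Bob emit plus the number that they
receive. The capacity $P(L)$ is the supremum of the limiting rates $(\log M)/n$
over sequences of networks and protocols with $n\to\infty$ and
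$\varepsilon\to0$. The capacity $Q(L)$ is defined in the same way for maximally
entangled states of Schmidt rank $M$. Measuring such a state gives a key, so
$Q(L)\le P(L)$.

\begin{theorem}\label{thm:main}
In this model, if $\eta_0<1/4$, then for every $L>0$,
\[
\tfrac14\eta_0^3\,e^{-\kappa L}\le Q(L)\le P(L)\le4C(2\sqrt{\eta_0})\,e^{-\kappa L}.
\]
The upper bound holds whenever all wires are pure-loss channels satisfying
(\ref{eq:wire}).
\end{theorem}

\begin{proof}
For the upper bound, put $\ell\equiv(\ln2)/\kappa$ and choose the labels
\begin{equation}
i\equiv\left\lfloor\frac{ct+x}{\ell}\right\rfloor,\qquad
j\equiv\left\lfloor\frac{ct-x}{\ell}\right\rfloor.\label{eq:labels}
\end{equation}
Neither decreases along a signal of speed at most $c$. Alice's events have
$j-i\ge D$ and Bob's have $i-j\ge D$, where $D\equiv\lfloor L/\ell\rfloor$.
Along a wire, each label increases by at most $1+(c\Delta t+|\Delta x|)/\ell$.
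Together with (\ref{eq:ke}) and (\ref{eq:wire}), this gives
\[
k_e\le4e^{\kappa(c\Delta t+|\Delta x|)},\qquad k_e\eta_e\le4\eta_0<1.
\]
At each end of a wire that belongs to Alice or Bob, factor out a pure-loss
channel of transmissivity $2\sqrt{\eta_0}$ and regard it as a port. What remains
of the wire has transmissivity at most $\eta_e/(4\eta_0)\le1/k_e$, so the
labeling is admissible. Treating each mode as a separate port, (\ref{eq:tgw})
gives $S\le nC(2\sqrt{\eta_0})$. Since $2^{1-D}\le4e^{-\kappa L}$,
Theorem~\ref{thm:network} implies
\[
(1-4\varepsilon)\log M\le4nC(2\sqrt{\eta_0})\,e^{-\kappa L}+4.
\]
Dividing by $n$ and taking limits proves the upper bound.

For the lower bound, encode each qubit as one photon in two modes. A wire is
then an erasure channel, and its head can test for arrival without disturbing
the qubit. Let $(\gamma,v)$ be a medium that attains $\kappa$, and set
$\tau\equiv L/(c+v)$ and $y\equiv L/2-v\tau\ge0$. The protocol has three steps.
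\begin{enumerate}
\item A source at $x=0$ sends the halves of $N$ Bell pairs to relays at $\pm y$,
through any medium of positive speed, to arrive at time $0$. Each pair arrives
intact with some probability $q>0$.
\item These relays announce which qubits arrived and send them outward at speed
$v$. The qubits reach relays at $\pm L/2$ at time $\tau$, each with probability
$p\equiv\eta_0e^{-\gamma\tau}=\eta_0e^{-\kappa L}$. Both announcements are
available there, because $L/2+y=c\tau$.
\item Each outer relay selects its surviving halves of the pairs that were
intact at time $0$. It passes them to the adjacent end user through a wire of
zero length with room for $\lceil(1+\delta)pqN\rceil$ qubits, and announces
their indices.
\end{enumerate}
Alice and Bob compare their arrivals. By the law of large numbers, with
probability tending to one they share at least $(1-\delta)\eta_0^2p^2qN$ exact
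Bell pairs. They have used $n=4\lceil(1+\delta)pqN\rceil$ modes. Letting
$N\to\infty$ and then $\delta\to0$ gives the rate $\eta_0^2p/4$.
\end{proof}

\begin{remark}
This protocol uses far more modes inside the network than at its ends. The
exponent does not depend on that freedom. Appendix~\ref{app:nested} attains
$e^{-\kappa L}$, up to a polynomial factor, with the same number of modes in
every wire.
\end{remark}

As an example, take fiber with a loss of $0.2$~dB/km and $v=2c/3$, where $c$ is
the speed of light in vacuum. For $\eta_0<1/4$, the optimal rate falls by
$0.08$~dB/km, which is the scaling $\eta^{2/5}$. A stationary memory improves
this slope exactly when its lifetime exceeds $5/(2ac)\approx0.18$~ms.

\subsection{The threshold for a distance-independent rate}

Some assumption on $\eta_0$ is necessary, since good couplings allow the relays
to correct loss as it occurs \cite{MSD+12}. The next theorem locates the
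transition.

\begin{theorem}\label{thm:threshold}
In the model above, if $\eta_0>1/2$, then $Q(L)\ge(2\eta_0-1)/4$ for every $L$.
If $\eta_0<1/2$, then $P(L)=O((\log L)/L)$ as $L\to\infty$.
\end{theorem}

\begin{proof}
If $\eta_0>1/2$, closely spaced relays give hops of transmissivity $\eta$
arbitrarily close to $\eta_0$. A pair of modes then provides an erasure channel
of quantum capacity $2\eta-1$ \cite{BDS97}. Decoding and re-encoding at each
relay proves the first claim.

Now let $\eta_0<1/2$, $\ell=(\ln2)/\kappa$, and $L\ge2\ell$. Put
$b\equiv\lceil\log(L/\ell)\rceil$, so that $b\ell\le L$. Move the origin so that
Alice is at $x=0$ and Bob is at $x=L$. Define a nondecreasing function $g$ by
$g(y)=\min\{y,2b\ell\}$ on $[0,2L]$ and $g(y+2L)=g(y)+2b\ell$. For a shift
$\xi$, let
\[
\varphi(t,x)\equiv\tfrac12\left[g(ct+x+\xi)+g(ct-x+\xi)\right],\qquad
i\equiv0,\qquad j\equiv\lfloor\varphi/\ell\rfloor.
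\]
Along any signal, $0\le\Delta\varphi\le c\Delta t$. Hence
$k_e=2^{\Delta j}\le2e^{\kappa c\Delta t}$ and $k_e\eta_e\le2\eta_0$. After we
factor out ports of transmissivity $\sqrt{2\eta_0}$, the labeling is admissible
and $S\le nC(\sqrt{2\eta_0})$.

At Alice $\varphi=g(ct+\xi)$, and at Bob $\varphi=g(ct-L+\xi)+b\ell$. Call one
of their events \emph{regular} if the argument of $g$ in this expression lies on
a flat part of $g$. Regular events of Alice have $j\equiv0\pmod{2b}$, and those
of Bob have $j\equiv b\pmod{2b}$. By averaging over $\xi\in[0,2L]$, we can
choose $\xi$ so that their other events have total cost at most $Sb\ell/L$.

Apply Lemma~\ref{lem:sweep} with $I=1$. Take $\mathcal Z$ to be Alice's events
when $(J-1)\bmod2b\ge b$, and Bob's events otherwise. A regular event then
appears in (\ref{eq:sweep}) only when $J-1-j(z)\ge b$. Summed over $J$, it
contributes at most $2^{1-b}s(z)$, while any other event contributes at most
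$2s(z)$. Induction on $J$ gives
\[
V(1,J)\le\left(2^{1-b}+\frac{2b\ell}{L}\right)S\le\frac{2(b+1)\ell}{L}\,S.
\]
By Lemma~\ref{lem:key}, $P(L)\le2(b+1)(\ell/L)\,C(\sqrt{2\eta_0})$.
\end{proof}

\subsection{Perfect couplings and on-demand memories}

Coupling loss can be replaced by the assumption that each wire is long.

\begin{corollary}\label{cor:long}
Let $\eta_0=1$, and allow only networks in which every wire has transmissivity
at most $\eta_*<1/5$. Then
$P(L)\le17e^{-(1-\delta)\kappa L}$, where $\delta\equiv\log5/\log(1/\eta_*)$.
\end{corollary}

\begin{proof}
We have $\eta_e\le\eta_*^\delta\eta_e^{1-\delta}\le\frac15
e^{-(1-\delta)\kappa(c\Delta t+|\Delta x|)}$. Apply the upper bound of
Theorem~\ref{thm:main} with $1/5$ and $(1-\delta)\kappa$ in place of $\eta_0$
and $\kappa$, and note that $4C(2/\sqrt5)<17$.
\end{proof}

Next, suppose that stationary relays also have \emph{on-demand} memories made of
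the given media. A mode written at one event may be read at any later event of
the same relay, and the decision to read may depend on the outcomes available at
that event. After a storage time $\tau$, its transmissivity is
$\eta_0e^{-\gamma_m\tau}\le\eta_0e^{-\kappa c\tau}$. The lower bound of
Theorem~\ref{thm:main} still applies.

\begin{corollary}\label{cor:demand}
With on-demand memories, $P(L)\le4C(2\sqrt{\eta_0})\,e^{-\kappa'L}$ in each of
the following cases:
\[
\text{(a) }\ \eta_0<\tfrac14,\quad\kappa'=\frac\kappa2;\qquad\qquad
\text{(b) }\ \eta_0<\tfrac18,\quad\kappa'=\frac{\kappa}{1-\log(1-8\eta_0)}.
\]
\end{corollary}

\begin{proof}
Use the labels (\ref{eq:labels}) with $\ell=(\ln2)/\kappa'$. Since
$\kappa'\le\kappa$, ordinary wires and ports are treated as before. It suffices
to simulate the on-demand memories by fixed, $k_e$-extendible wires. Such a
simulation preserves the joint state of Alice, Bob, and the record. Eve holds a
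purification for each record in either case, so it also preserves security.

(a) Pass each unread mode from one event of the relay to the next through a wire
of transmissivity $2^{-\Delta i-\Delta j}\le1/k_e$. In time $\tau$, the sum
$i+j$ increases by at most $2+2c\tau/\ell$. The accumulated transmissivity is
therefore at least $\frac14e^{-\kappa c\tau}$, which exceeds that of the real
memory. The event that reads the mode applies the missing attenuation.

(b) Put $\lambda\equiv1-8\eta_0$, so that $e^{-\kappa\ell}=\lambda/2$. Group the
later events of the relay according to their label increments
$(\Delta i,\Delta j)$ from the writing event, and let
$d\equiv\max\{\Delta i,\Delta j\}$. The two increments differ by at most one and
are nondecreasing in time. Thus each $d\ge1$ occurs for at most two groups,
whose values of $k\equiv2^{\Delta i}+2^{\Delta j}-1$ sum to at most
$7\cdot2^{d-1}$. Their events have $c\tau\ge(d-1)\ell$, so the memory has
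transmissivity at most $w_d\equiv\eta_0(\lambda/2)^{d-1}$ there. For $d=0$ we
have $k=1$, and we set $w_0\equiv\eta_0$.

The writing event uses a beamsplitter to assign a fraction $kw_d$ of the mode to
each group. This is possible because these fractions sum to at most
\[
\eta_0+7\eta_0\sum_{d\ge1}\lambda^{d-1}=\eta_0+\tfrac78<1.
\]
Each fraction goes to the first event of its group through a wire of
transmissivity $1/k$. It then passes noiselessly through the other events of the
group, which is admissible because their labels agree. An event that reads the
mode attenuates this portion from $w_d$ to the true transmissivity. All unused
portions are discarded. At most one portion of each mode is ever used, so the
simulation is exact.
\end{proof}

\section{Conclusion}

For scheduled networks of untrusted relays with coupling efficiency below $1/4$,
the optimal rate decays with exponent $\min_m\gamma_m/(c+v_m)$. Heralding and
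entanglement swapping attain this exponent, and no code, feedback strategy, or
additional relay bandwidth improves it. In this regime, a medium is judged by
the single number $\gamma/(c+v)$, whether it is used for transmission or for
storage.

Three questions remain open. The first is the exponent for
$1/4\le\eta_0\le1/2$. The labeling (\ref{eq:labels}) cannot cover this whole
range, because a short wire that crosses both families of cuts already needs
three slots. The second is whether the gap in Corollary~\ref{cor:demand} can be
removed. The third concerns memories with unlimited lifetime but low efficiency,
for which $\kappa=0$. Nested repeaters then have a rate per link use that decays
polynomially with distance, and it would be valuable to know whether every
protocol must pay such an overhead.

\appendix

\section{A protocol with equal bandwidth in every wire}\label{app:nested}

We show that for every $\eta_0>0$ and $L\ge1/\kappa$, a rate of at least
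\begin{equation}
C'\,(\kappa L)^{-\log(1/\eta_0)}\,e^{-\kappa L}\label{eq:nested}
\end{equation}
is achievable with $2N$ modes in every wire, as $N\to\infty$. Here $C'>0$
depends only on $\eta_0$ and the hardware parameters. The protocol is a
multiplexed nested repeater \cite{BDCZ98,RPL09}. The idea of letting classical
messages overtake the moving qubits is from \cite{WJP+26}.

Let $(\gamma,v)$ attain $\kappa$. If $v=c$, Alice and Bob each send halves of
$N$ Bell pairs to the midpoint, where a relay pairs the survivors and performs
Bell measurements, as in \cite{ATM15}. The rate is $\eta_0e^{-\kappa L}/4$.

If $v<c$, define
\[
\rho\equiv\frac{2c}{c-v}\ge2,\qquad h\equiv\lceil\log(\kappa L)\rceil,\qquad
y_r\equiv\frac L2\rho^{r-h},\qquad t_r\equiv\frac{y_r}c\qquad(0\le r\le h).
\]
Then $y_{r+1}=2y_r+vt_{r+1}$ and $y_0\le1/(2\kappa)$. A \emph{link of order $r$}
consists of two batches of qubits, present at time $0$ at distance $y_r$ on
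either side of a center, and a list available at the center at time $t_r$. The
list specifies which qubits form Bell pairs, and in which Bell states, apart
from the losses that the two batches suffer after time $0$.

To form a link of order $0$, a source at its center sends out $N$ Bell pairs
through a fixed medium $(\gamma',v')$ with $v'>0$. The arrivals are tested and
announced at time $0$. The listed fraction tends to
$p_0=\eta_0^2e^{-2\gamma'y_0/v'}\ge\eta_0^2e^{-\gamma'/(\kappa v')}$.

To form a link of order $r+1$, place links of order $r$ at distance
$y_r+vt_{r+1}$ on either side of its center. Their inner batches leave at time
$0$, travel at speed $v$, and reach the center at time $t_{r+1}$. Their lists
arrive at time $t_r+(y_r+vt_{r+1})/c=t_{r+1}$ as well. The relay at the center
pairs the listed survivors from the two sides and performs Bell measurements.
Each inner qubit survives with probability $\eta_0e^{-\gamma t_{r+1}}$,
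independently of the lists. By the law of large numbers, the new listed fraction
tends to $p_{r+1}=p_r\eta_0e^{-\gamma t_{r+1}}$.

The outer batches of the link of order $h$ are received and kept by Alice and
Bob, so $n=4N$. Since
\[
\sum_{r=1}^ht_r\le\frac L{2c}\cdot\frac\rho{\rho-1}=\frac L{c+v},
\]
the rate is $p_h/4\ge\frac14p_0\eta_0^he^{-\kappa L}$. This proves
(\ref{eq:nested}), because $\eta_0^h\ge\eta_0(\kappa L)^{-\log(1/\eta_0)}$.

\end{document}
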